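# Optimal experiments for a counterfactual choice probability under a limit on menu size

Claude

*Autonomous unpublished manuscript*

## Abstract

An analyst wants the probability that a default alternative is chosen against $n$ competitors. Each of $N\ge n$ individuals can be shown the default and at most $k$ competitors, and makes one choice. Preferences follow a mixed multinomial logit model with an unrestricted mixing distribution. We determine how accurately the counterfactual can be learned at a given population, and give an experiment that attains this accuracy.

When no competitor dominates the others, the answer depends on the population through one number $p$, the smallest individual probability of choosing the default from the full menu. If $k\to\infty$ and $k=o(n)$, the identification set has width $(1-p+o(1))^k$. If also $D=\min\{k,\log N/(2\log(n/k))\}\to\infty$, the shortest uniformly valid confidence interval, over all adaptive designs, has expected length $(1-p+o(1))^D$. If instead $k/n\to\tau\in(0,1)$, $n/\log N\to\infty$, and the competitors are exchangeable, that length is $N^{-\omega/2+o(1)}$. Here $\omega$ is an explicit ratio of elliptic integrals, equal to $\frac2\pi\arcsin\frac{\tau}{2-\tau}$ when $p=0$. One nonadaptive design and two linear programs attain both confidence interval rates without knowledge of $p$. The main tool is a two-constants theorem for generating functions that needs a tail bound on only one of the two distributions being compared.

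## 1 Introduction

Choice experiments show a few alternatives and are used to predict choices among many. A conjoint survey displays a handful of products from a crowded market. A streaming service tests a large set of new titles by showing each user a small selection. Under the multinomial logit (MNL) model, the prediction for the full menu follows from a formula. Under a mixed MNL model with an unrestricted mixing distribution, which can approximate any random utility model (McFadden and Train, 2000), the prediction is only partially identified.

Scheid, Wan, Aridor, Kallus and Bibaut (2026) express the resulting bounds as linear programs over preference distributions. For a fixed collection of menus, and under a nondegeneracy condition, they show that plug-in estimators of the bounds are asymptotically normal. They close by proposing a design problem: choose the menus and their frequencies so as to make inference on a given counterfactual precise. Solving it requires knowing how far apart the bounds are, and how much sampling noise it costs to bring them closer.

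We study this problem for the mixed MNL model with unrestricted utilities, one choice per individual, and a default alternative that is always available. The constraint is that a menu holds at most $k$ of the $n$ competitors. We call a confidence interval *honest* if it has the nominal coverage under every mixing distribution. Our benchmark is the smallest expected length of an honest interval at the true population. The benchmark may use any adaptive design, including one tailored to that population. We assume $n\le N$ and prove four things.

1. **Identification.** Suppose that no competitor dominates, in the sense of Assumption 1, and let $p$ be the smallest individual probability of choosing the default. For $k\to\infty$ with $k=o(n)$, the identification set has width $(1-p+o(1))^k$ (Theorem 1). Thus, for $p>0$, the menu size needed for a given accuracy does not grow with $n$. With equal mean utilities and a Gaussian random intercept, the width instead stays bounded below until $k$ is of order $\sqrt n$ (Theorem 2).
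2. **Design.** We give one nonadaptive design and one honest interval. At every exchangeable population, their expected length is within a factor $O(\log^6N/(1-k/n))$ of the benchmark (Theorem 3).
3. **Small menus.** Under Assumption 1, with $k=o(n)$ and $D=\min\{k,\log N/(2\log(n/k))\}\to\infty$, both our interval and the benchmark have length $(1-p+o(1))^D$ (Theorem 4). No symmetry is required.
4. **Large menus.** Under Assumption 1 and exchangeability, with $k/n\to\tau\in(0,1)$ and $n/\log N\to\infty$, both lengths are $N^{-\omega(\tau,p)/2+o(1)}$ for an explicit $\omega(\tau,p)<1$ (Theorem 5). The case $p=0$ gives the worst-case rate over all populations.

The proofs work with the number $K$ of competitors that an individual prefers to the default. Random menus reveal the generating function of $K$ near $1$, and the target is its value at $0$. When $p>0$, the true generating function is bounded on a disc of radius larger than one, which should make extrapolation easier. However, an honest interval must also exclude rival populations, and their generating functions obey no such bound. We show that nonnegativity of the rival's coefficients can replace the missing bound, with no loss in the exponent (Proposition 1).

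### Related literature

**Learning from small menus.** Chierichetti et al. (2024) prove that menus of size $\Theta(\sqrt n)$ are necessary and sufficient to predict all choice probabilities of a worst-case random utility model to constant accuracy. The threshold is that of approximate inclusion–exclusion (Linial and Nisan, 1990; Kahn et al., 1996). Related work treats the size of the approximating coefficients (Huang and Viola, 2022) and adaptive queries (Gao and Gao, 2026). Zhang et al. (2026) balance identification against sampling error for binomial mixtures. These results concern the worst case, and their exponents are determined up to constant factors. We obtain exact exponents at individual populations. Our proof of Theorem 2 adapts the signed measures supported on squares that are used in this literature (Bun and Thaler, 2015).

**Design of choice experiments.** Lee and Oh (2026) study optimal design for the MNL model, and Yu et al. (2026) design assortments for estimating choice models and identifying nests. In our problem the target is not point identified under any feasible design.

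**Analytic extrapolation.** Borwein et al. (1999) bound the constant term of a power series by its values on a real interval. Moitra and Saks (2013) and Polyanskiy et al. (2017) use complex analysis to obtain rates for population recovery. Closest to our work, Brown and Grabovsky (2024) find an arcsine exponent for worst-case extrapolation of completely monotone functions. Our exponent at $p=0$ is its analogue in the disc. They also pose the local problem, at a given function, and solve it for a single exponential. Proposition 1 gives local exponents for generating functions. Its proof builds on the Markov–Krein theory of extremal representations (Karlin and Studden, 1966), in the linear programming form of Prékopa (1990).

**Honest inference.** Honest intervals often cannot adapt to favorable features of the truth (Low, 1997), although they can under shape constraints (Cai et al., 2013). We borrow our benchmark from the latter paper. The reduction to a modulus of continuity follows Pratt (1961) and Donoho and Liu (1991). Our interval is an $F$-localization in the sense of Ignatiadis and Wager (2022).

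### Notation

We write $[n]=\{1,\dots,n\}$, $(x)_i=x(x-1)\cdots(x-i+1)$, and $\nabla f(t)=f(t+1)-f(t)$. The set of probability vectors on $\{0,\dots,n\}$ is $\mathcal S$. For two probability vectors, $H^2(P,P')=\sum_y(\sqrt{P_y}-\sqrt{P'_y})^2$. For $u,v\in[0,1]$, $H(u,v)$ is the distance between the corresponding Bernoulli laws. We use that $H^2$ is jointly convex, that it is at most the Kullback–Leibler and $\chi^2$ divergences, and that $|u-v|\le H(u,v)$. The length of an interval $I$ is $|I|$.

## 2 Setting

**Preferences and target.** The alternatives are the default $0$ and the competitors $1,\dots,n$. A *population* is any probability measure $Q$ on preference vectors $\beta\in\mathbb R^{n+1}$. A *menu* is a set $a\subseteq[n]$, offered together with the default. The choice probabilities are
$$P_Q(y\mid a)=\int\frac{e^{\beta_y}}{e^{\beta_0}+\sum_{j\in a}e^{\beta_j}}\,dQ(\beta),\qquad y\in a\cup\{0\}.$$
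Let
$$g(\beta)=\frac{e^{\beta_0}}{\sum_{j=0}^ne^{\beta_j}},\qquad w_j(\beta)=\frac{e^{\beta_j}}{\sum_{i=1}^ne^{\beta_i}}\quad(j\in[n]).$$
The target is $\psi(Q)=P_Q(0\mid[n])=\mathbb E_Q\,g$. We interpret $1-\psi(Q)$ as the total share of the competitors when all are offered. We call $Q$ *exchangeable* if it is invariant under permutations of $\beta_1,\dots,\beta_n$.

**Identification set.** Throughout, $1\le k<n\le N$, $N\ge3$, and $\tau=k/n$. A menu is *feasible* if it has at most $k$ elements. The identification set consists of the values $\psi(Q')$ for which $P_{Q'}(\cdot\mid a)=P_Q(\cdot\mid a)$ on every feasible menu. It is an interval, and $W_k(Q)$ denotes its length.

**Designs and honest intervals.** A *design* assigns feasible menus to $N$ independent individuals in turn. Each assignment may depend on earlier observations and on independent randomization. A *procedure* is a design together with an interval $I$ computed from its data. Fix $\alpha\in(0,1/2)$. A procedure is *honest* if $\mathbb P_Q(\psi(Q)\in I)\ge1-\alpha$ for every $Q$. The benchmark is
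$$L^*(Q)=\inf\{\mathbb E_Q|I|:\text{the procedure is honest}\}.$$

**Rank of the default.** Add independent standard Gumbel shocks to $\beta$, and let $K$ be the number of competitors with higher utility than the default. Let $q=q(Q)\in\mathcal S$ be the law of $K$, so that $\psi(Q)=q_0$. From a uniformly random menu of size $t$, the default is chosen with probability
$$f_q(t)=\sum_{j=0}^nq_j\,h(j,t),\qquad h(j,t)=\binom{n-j}{t}\Big/\binom nt=\binom{n-t}{j}\Big/\binom nj .$$
If $Q$ is exchangeable, then $P_Q(0\mid a)=f_q(|a|)$ and the members of $a$ share the remaining probability equally.

Let $F_q(x)=\sum_jq_jx^j$. A menu that omits each competitor independently with probability $x$ avoids a given set of size $j$ with probability $x^j$. Hence
$$F_q(x)=\mathbb E\,f_q\big(\mathrm{Bin}(n,1-x)\big)=\sum_{l=0}^n\binom nl\nabla^lf_q(0)\,(1-x)^l.\tag{1}$$
In particular, $f_q=f_{q'}$ on $\{0,\dots,k\}$ if and only if $F_q-F_{q'}$ has a zero of order at least $k+1$ at $1$.

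Asymptotic statements concern sequences of problems $(n,k,N,Q)$.

**Assumption 1.** There is $p\in[0,1)$ such that:

(i) $\liminf\ \operatorname{ess\,inf}_Q\,g\ge p$;

(ii) for every $p'\in(p,1)$ there is $C_0<\infty$ with $\liminf\ \mathbb E_Q\big[g\,\mathbf 1\{g\le p',\ \max_jw_j\le C_0/n\}\big]>0$.

Part (i) says that $p$ is a floor on individual probabilities of choosing the default. Part (ii) says that a nonvanishing group comes close to this floor, and that no competitor dominates within that group. The assumption describes the true population. It is never imposed on the populations that an honest interval must cover.

**Example 1 (Random intercept).** Let $\beta_0=0$ and $\beta_j=\xi-\log n$, where $\xi$ has a fixed law. Then $Q$ is exchangeable, and Assumption 1 holds with $p=1/(1+e^{\operatorname{ess\,sup}\xi})$. A constant $\xi$ gives an MNL model with $p=\psi(Q)$. A Gaussian $\xi$ gives $p=0$.

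**Example 2 (Random coefficients).** Let $\beta_0=0$ and $\beta_j=z_j^\top\theta-\log n$. Suppose that $\theta$ has a fixed law with compact support $\Theta$, and that the features $z_j$ are uniformly bounded with limiting empirical law $\zeta$. Then Assumption 1 holds with $p=\min_{\theta\in\Theta}(1+\int e^{z^\top\theta}d\zeta(z))^{-1}$. This population need not be exchangeable.

## 3 Width of the identification set

**Theorem 1.** (a) For every $Q$ and every $R>1$,
$$W_k(Q)\le4\,\mathbb E_Q[R^K]\,R^{-k}.$$
If $g\ge p$ almost surely, then $W_k(Q)\le11(k+1)(1-p)^k$.

(b) Under Assumption 1, if $k\to\infty$ and $k/n\to0$, then $W_k(Q)^{1/k}\to1-p$.

**Remark 1.** The bounds in (a) do not involve $n$. The analyst does not need to know that $g\ge p$, because the identification set is computed over all populations.

Heavy tails lead to very different behavior.

**Theorem 2.** For every $\gamma\in(0,1/2)$ and $c_0>0$ there is $c>0$ with the following property. If $Q$ is exchangeable and $\mathbb P_Q(K=j)\ge c_0\exp(-j^\gamma)$ for all $j\le n/2$, then $W_k(Q)\ge c$ whenever $k\le c\sqrt n$. The hypothesis holds, uniformly in $n$, in Example 1 with nondegenerate Gaussian $\xi$.

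**Remark 2.** The $\sqrt n$ barrier of Chierichetti et al. (2024) therefore already occurs in a standard mixed logit specification.

## 4 Design and inference

**Menu sizes.** Let $\kappa=(1-\tau)/(8\log N)$ and $r=\lceil\log_2N\rceil+2$. Cut $[k]$ into consecutive blocks, where a block that starts at $t_0$ ends at $\min\{k,\lfloor(1+\kappa)t_0\rfloor\}$. From a block with at most $r$ elements, keep all of them. From a larger block, keep $r$ elements $t_1,\dots,t_r$ that maximize $\prod_{i<j}|t_i-t_j|$. Let $\mathcal T$ be the set of sizes kept, and let $M$ be its cardinality. There are at most $1+2\kappa^{-1}\log k$ blocks, so $M\le k$ and $M=O(\log^3N/(1-\tau))$.

**Assignment.** For each $t\in\mathcal T$, show $\lfloor N/M\rfloor$ individuals independent, uniformly random menus of size $t$. Let $\hat f_t$ be the fraction who choose the default.

**Interval.** Let $\varepsilon_N=\log(2MN/\alpha)/\lfloor N/M\rfloor$, and report
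$$\hat I=\big\{q'_0:\ q'\in\mathcal S,\ H^2(\hat f_t,f_{q'}(t))\le\varepsilon_N\text{ for all }t\in\mathcal T\big\}.$$
Each constraint confines a linear function of $q'$ to an interval. The endpoints of $\hat I$ are thus the values of two linear programs in $n+1$ variables.

**Theorem 3.** This procedure is honest. There is a constant $C_\alpha$ such that, for every exchangeable $Q$,
$$\mathbb E_Q|\hat I|\le C_\alpha\,\frac{\log^6N}{1-\tau}\,L^*(Q).$$

**Remark 3.** Theorem 3 is nonasymptotic and uses no tail or nondegeneracy condition. At an exchangeable population, it bounds the combined gain from adaptive assignment and from tailoring the procedure to $Q$.

## 5 Length of the shortest honest interval

For $\tau\in(0,1)$ and $p\in[0,1)$, define
$$s_0=\frac p{2-p},\qquad s_1=\frac{1-(1-p)(1-\tau)}{1+(1-p)(1-\tau)},$$
$$\omega(\tau,p)=\int_0^{\arcsin s_1}\frac{d\phi}{\sqrt{1-(s_0/s_1)^2\sin^2\phi}}\ \Bigg/\int_0^{\pi/2}\frac{d\phi}{\sqrt{1-(s_0/s_1)^2\sin^2\phi}}.\tag{2}$$
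This function is continuous and takes values in $(0,1)$. For $R\ge1$, write $\omega_R(\sigma)=\omega(\sigma,1-1/R)$. Lemma 3 shows that $\omega_R(\sigma)$ is the harmonic measure at $0$ of the slit $[1-\sigma,1]$ in the disc of radius $R$.

**Proposition 1 (One-sided two-constants theorem).** Let $q,q'\in\mathcal S$, $R>1$, and $\sigma,\delta\in(0,1)$. If $|F_q-F_{q'}|\le\delta$ on $[1-\sigma,1]$, then
$$|q_0-q'_0|\le\frac R{1-\sigma}\big(2F_q(R)+8\bar m^2\big)\,\delta^{\omega_R(\sigma)},$$
where $\bar m=1+\log(1/\delta)/\log(1/\rho)$ and $\rho=R\sigma/(R^2-1+\sigma)<1$.

**Remark 4.** The classical two-constants theorem gives this exponent when both $F_q(R)$ and $F_{q'}(R)$ are bounded. Here $F_{q'}(R)$ may be as large as $R^n$.

**Theorem 4.** Suppose that Assumption 1 holds, that $k/n\to0$, and that
$$D=\min\Big\{k,\ \frac{\log N}{2\log(n/k)}\Big\}\to\infty.$$
Then $L^*(Q)^{1/D}\to1-p$ and $(\mathbb E_Q|\hat I|)^{1/D}\to1-p$.

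**Remark 5.** The two terms in $D$ are the limits set by identification and by sampling. On this scale, each further factor $1-p$ in length requires one more slot in the menu and a factor $(n/k)^2$ in sample size.

**Theorem 5.** Suppose that $k/n\to\tau_0\in(0,1)$ and $n/\log N\to\infty$.

(a) Under Assumption 1(i), $\ \mathbb E_Q|\hat I|\le N^{-\omega(\tau_0,p)/2+o(1)}$.

(b) If Assumption 1 holds and $Q$ is exchangeable, then both $L^*(Q)$ and $\mathbb E_Q|\hat I|$ equal $N^{-\omega(\tau_0,p)/2+o(1)}$.

(c) With the infimum over honest procedures and the supremum over all populations,
$$\inf\,\sup_Q\,\mathbb E_Q|I|=N^{-\frac1\pi\arcsin\frac{\tau_0}{2-\tau_0}+o(1)},$$
and $\hat I$ attains this rate.

**Remark 6.** Suppose that a menu may hold half of the competitors. In Example 1, the optimal length is then about $N^{-0.19}$ for the MNL population with $\psi=1/2$. It is about $N^{-0.11}$ for a Gaussian intercept. These rates are compatible with the $\sqrt N$ theory of Scheid et al. (2026), which concerns the endpoints of the identification set under a fixed collection of menus.

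## 6 Conclusions

Under a limit on menu size, random menus at polylogarithmically many sizes attain the optimal exponent in the settings of Theorems 4 and 5(b). That exponent is governed by the individuals least likely to choose the default, and the analyst need not know how unlikely they are. For nonexchangeable populations with $k$ proportional to $n$, Theorem 5(a) gives an upper bound that we do not claim is optimal. We also do not treat repeated choices by one individual, or intervals that are required to be valid only within a known feature model.

## References

- Borwein, P., Erdélyi, T. and Kós, G. (1999). Littlewood-type problems on $[0,1]$. *Proc. London Math. Soc.* 79.
- Brown, H. J. and Grabovsky, Y. (2024). On feasibility of extrapolation of completely monotone functions. arXiv:2401.15178.
- Bun, M. and Thaler, J. (2015). Dual lower bounds for approximate degree and Markov–Bernstein inequalities. *Inform. and Comput.* 243.
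- Cai, T. T., Low, M. G. and Xia, Y. (2013). Adaptive confidence intervals for regression functions under shape constraints. *Ann. Statist.* 41.
- Chierichetti, F., Giacchini, M., Kumar, R., Panconesi, A. and Tomkins, A. (2024). Tight bounds for learning RUMs from small slates. *NeurIPS* 37.
- Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* 19.
- Duren, P. L. (1970). *Theory of $H^p$ Spaces*. Academic Press.
- Gao, A. and Gao, W. (2026). A negative answer to Linial and Nisan's adaptive approximate inclusion–exclusion question and a sharp threshold for model pool selection. arXiv:2612.23797.
- Huang, X. and Viola, E. (2022). Approximate degree, weight, and indistinguishability. *ACM Trans. Comput. Theory* 14.
- Ignatiadis, N. and Wager, S. (2022). Confidence intervals for nonparametric empirical Bayes analysis. *J. Amer. Statist. Assoc.* 117.
- Ingham, A. E. (1934). A note on Fourier transforms. *J. London Math. Soc.* 9.
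- Kahn, J., Linial, N. and Samorodnitsky, A. (1996). Inclusion-exclusion: exact and approximate. *Combinatorica* 16.
- Karlin, S. and Studden, W. J. (1966). *Tchebycheff Systems*. Interscience.
- Lee, J. and Oh, M. (2026). Optimal design for multinomial logit model with applications to best assortment identification. arXiv:2605.25592.
- Linial, N. and Nisan, N. (1990). Approximate inclusion-exclusion. *Combinatorica* 10.
- Low, M. G. (1997). On nonparametric confidence intervals. *Ann. Statist.* 25.
- McFadden, D. and Train, K. (2000). Mixed MNL models for discrete response. *J. Appl. Econometrics* 15.
- Moitra, A. and Saks, M. (2013). A polynomial time algorithm for lossy population recovery. *FOCS*.
- Pólya, G. and Szegő, G. (1976). *Problems and Theorems in Analysis II*. Springer.
- Polyanskiy, Y., Suresh, A. T. and Wu, Y. (2017). Sample complexity of population recovery. arXiv:1702.05574.
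- Pratt, J. W. (1961). Length of confidence intervals. *J. Amer. Statist. Assoc.* 56.
- Prékopa, A. (1990). The discrete moment problem and linear programming. *Discrete Appl. Math.* 27.
- Richter, H. (1957). Parameterfreie Abschätzung und Realisierung von Erwartungswerten. *Blätter der DGVM* 3.
- Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.
- Scheid, A., Wan, J., Aridor, G., Kallus, N. and Bibaut, A. (2026). Semiparametric inference on identification sets in choice modeling. arXiv:2607.21790.
- Yu, X., Ma, W. and Zhao, M. (2026). Experimental assortments for choice estimation and nest identification. arXiv:2602.16137.
- Zhang, J., Wen, X. and Chen, Y. (2026). Statistical limits and adaptive estimation of pass@$N$. arXiv:2612.08876.

## A Supporting lemmas

An individual's *list* $\ell=(\ell_1,\dots,\ell_K)$ consists of the competitors ranked above the default, in decreasing order of utility. The choice from $a$ is the first entry of $\ell$ that lies in $a$, or $0$ if there is none. Let $\Pi_Q$ be the law of the list, and write $w^\ell=\prod_iw_{\ell_i}$.

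Given $\beta$, the ranking is generated by sampling without replacement, with weight $g$ on the default and weight $(1-g)w_j$ on competitor $j$. At each step, a remaining alternative is drawn with probability at least its weight. Therefore
$$\Pi_Q(\ell)\ge\mathbb E_Q\big[g(1-g)^{|\ell|}w^\ell\big],\qquad\mathbb P_Q(K\ge j)\le\mathbb E_Q(1-g)^j.\tag{3}$$
If $g\ge p>0$ almost surely, comparison with a geometric law gives
$$F_q(R)\le\frac p{1-R(1-p)}\qquad\text{for }1<R<\frac1{1-p}.\tag{4}$$

**Lemma 1.** Every strictly positive probability vector on lists equals $\Pi_Q$ for some $Q$. Every strictly positive $q\in\mathcal S$ equals $q(Q)$ for some exchangeable $Q$.

*Proof.* The set of laws $\Pi_Q$ is convex. Its closure contains every point mass, as one sees by letting utility differences tend to infinity. A convex set and its closure have the same relative interior (Rockafellar, 1970, Theorem 6.3), which proves the first claim. For the second, realize a positive list law under which $K$ has law $q$, and average the population over permutations of the competitors. ∎

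**Lemma 2.** If $H^2(P_Q(\cdot\mid a),P_{Q'}(\cdot\mid a))\le1/(16N)$ for every feasible $a$, then $L^*(Q)\ge|\psi(Q')-\psi(Q)|/4$. In particular, $L^*(Q)\ge W_k(Q)/8$.

*Proof.* By convexity, each $Q_u=(1-u)Q+uQ'$ with $u\in[0,1]$ satisfies the same bound. Given the past, each observation has Hellinger affinity at least $1-1/(32N)$ under $Q$ and $Q_u$. Summing out the observations from last to first shows that, under any design, the full data have affinity at least $(1-1/(32N))^N$. Their total variation distance is thus at most
$$\sqrt{1-(1-1/(32N))^{2N}}\le1/4.$$
For an honest procedure, $\mathbb P_Q(\psi(Q_u)\in I)\ge1-\alpha-1/4\ge1/4$. Now use $\mathbb E_Q|I|=\int\mathbb P_Q(x\in I)\,dx$. ∎

**Lemma 3.** Let $R\ge1$, $\sigma\in(0,1)$, and $\Omega=\{|z|<R\}\setminus[1-\sigma,1]$. The bounded harmonic function on $\Omega$ with boundary values $1$ on the slit and $0$ on the rest of the boundary takes the value $\omega_R(\sigma)$ at $0$. For fixed $R>1$,
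$$\omega_R(\sigma)\sim\frac{\log R}{\log(1/\sigma)}\qquad(\sigma\to0).\tag{5}$$

*Proof.* The map $\zeta=(R-z)/(R+z)$ sends the disc to the right half-plane and $0$ to $1$. It sends the slit to $[s_0,s_1]$, with $s_0,s_1$ evaluated at $p=1-1/R$ and $\tau=\sigma$. Consider
$$\operatorname{Re}\int_\zeta^\infty\frac{dt}{\sqrt{(t^2-s_0^2)(t^2-s_1^2)}},$$
with the branch of the root asymptotic to $t^2$. The integrand is purely imaginary on the slit and real on the imaginary axis. This bounded harmonic function is therefore single-valued, constant on the slit, and zero on the imaginary axis off the slit. Divide its value at $1$ by its value at $s_1$, and substitute $t=s_1/\sin\phi$, to obtain (2).

As $\sigma\to0$, the quantity $1-(s_0/s_1)^2$ has order $\sigma$. The numerator of (2) tends to $\operatorname{artanh}s_0=\frac12\log R$. The denominator is a complete elliptic integral asymptotic to $\frac12\log(1/\sigma)$. ∎

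The maximum principle for $\log|G|$ now gives the classical two-constants theorem. If $G$ is analytic on the closed disc, $|G|\le C$ there with $C\ge1$, and $|G|\le\delta$ on the slit, then
$$|G(0)|\le C\,\delta^{\omega_R(\sigma)}.\tag{6}$$

## B Proof of the one-sided two-constants theorem

For $x\in(0,R)$, let $b_x(z)=R(z-x)/(R^2-xz)$. This Blaschke factor has modulus one on $|z|=R$, and $|b_x(0)|=x/R$. We first treat exact agreement.

**Lemma 4.** Let $U$ and $V$ be power series with nonnegative coefficients that converge at $R$. Suppose that $V-U$ vanishes at $x_1,\dots,x_m\in(0,R)$, counted with multiplicity, where $m\ge0$. Then
$$(-1)^m\big(V(0)-U(0)\big)\ge-2U(R)\prod_{i=1}^m\frac{x_i}R.$$

*Proof.* The case $m=0$ is immediate, so let $m\ge1$. Let $\mathcal E$ be the $m$-dimensional space spanned by the functions $s\mapsto s^lx_i^s$, with $l$ less than the multiplicity of $x_i$. The coefficient sequences $u,v$ satisfy $\sum_j(v_j-u_j)\varphi(j)=0$ for all $\varphi\in\mathcal E$.

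We use two classical facts. First, a positive measure can be replaced by one with finitely many atoms while preserving the integrals of finitely many integrable functions (Richter, 1957). Applying this to $\mathcal E$, $R^s$ and $\mathbf 1\{s=0\}$, we may assume that $u$ and $v$ are supported on $\{0,\dots,J\}$ for some $J\ge m$. Second, a nonzero function $\sum_iP_i(s)y_i^s$, with distinct $y_i>0$ and polynomials $P_i$, has fewer than $\sum_i(\deg P_i+1)$ real zeros counted with multiplicity (Pólya and Szegő, 1976, Part V, Problem 75).

**Step 1: An extremal series.** Minimize $\sum_j\tilde u_jR^j$ over nonnegative $\tilde u$ on $\{0,\dots,J\}$, subject to $\sum_j(\tilde u_j-u_j)\varphi(j)=0$ for all $\varphi\in\mathcal E$. This linear program is feasible and bounded. By the zero count, any $m$ columns of its constraint matrix are independent. It therefore has a basis $Z\subseteq\{0,\dots,J\}$ of size $m$ that is both primal and dual feasible.

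Let $\tilde u$ be the corresponding optimum, which is supported on $Z$, and let $\tilde U$ be its power series. Then $\tilde U(R)\le U(R)$. Hence $\tilde U-U$ is bounded by $2U(R)$ on the disc and vanishes at the $x_i$. Dividing by $\prod_ib_{x_i}$ and applying the maximum principle gives
$$|\tilde U(0)-U(0)|\le2U(R)\prod_i(x_i/R).\tag{7}$$

**Step 2: The same series is extremal at zero.** For $x>0$ different from all $x_i$, let $e_x(s)$ be $x^s$ minus the element of $\mathcal E$ that agrees with $x^s$ on $Z$. By the zero count, the real zeros of $e_x$ are exactly the points of $Z$, and they are simple. Let $P(s)=\prod_{j\in Z}(s-j)$.

Since $e_R(s)>0$ as $s\to+\infty$, the functions $e_R$ and $P$ have the same sign. Dual feasibility states that $e_R(j)\ge0$ for $0\le j\le J$. Thus $P(j)\ge0$ for these $j$.

Now let $0<x<\min_ix_i$. Then $e_x(s)>0$ as $s\to-\infty$, so $e_x$ has the sign of $(-1)^mP$. Consequently,
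$$(-1)^m\big(V(x)-\tilde U(x)\big)=(-1)^m\sum_j(v_j-\tilde u_j)e_x(j)=(-1)^m\sum_jv_je_x(j)\ge0.$$
Let $x\to0$ and combine with (7). ∎

For $m\ge1$, we may apply Lemma 4 both to all the zeros and to all but $x_1$. The two inequalities have opposite signs, and together they give
$$|V(0)-U(0)|\le2U(R)\prod_{i=2}^m(x_i/R).\tag{8}$$

*Proof of Proposition 1.* Let $G=F_{q'}-F_q$ and $E=[1-\sigma,1]$. For $x,y\in E$, we have $|b_x(y)|=\tanh|\operatorname{artanh}(y/R)-\operatorname{artanh}(x/R)|\le\rho$.

**Step 1: Choice of nodes.** Among finite sets $X\subset E$ of every cardinality, maximize
$$\delta^{-|X|}\prod_{\{x,y\}\subseteq X,\ x\ne y}|b_x(y)|.$$
For $|X|=m$, this is at most $\delta^{-m}\rho^{m(m-1)/2}$, which tends to zero. A singleton has value $1/\delta>1$. By compactness, there is a nonempty maximizer $\{x_1,\dots,x_m\}$.

Let $B=\prod_ib_{x_i}$ and $B_i=B/b_{x_i}$. Neither adding nor deleting a point increases the objective, so
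$$|B|\le\delta\ \text{ on }E,\qquad|B_i(x_i)|\ge\delta\ \text{ for all }i.$$
The second inequality gives $\rho^{m-1}\ge\delta$, that is, $m\le\bar m$. The first, together with (6), gives
$$|B_i(0)|=\frac R{x_i}|B(0)|\le\vartheta,\qquad\text{where }\vartheta=\frac R{1-\sigma}\,\delta^{\omega_R(\sigma)}.$$

**Step 2: Absorbing the discrepancy.** Let $\nu(z)=\sum_iG(x_i)B_i(z)/B_i(x_i)$, with Taylor coefficients $\nu_j$. Then $\nu=G$ at the nodes, and $|\nu(0)|\le m\vartheta$.

Hardy's inequality states that $\sum_j|a_j|/(j+1)\le\pi\|\sum_ja_jz^j\|_{H^1}$ (Duren, 1970, Chapter 3). The function $z\mapsto B_i(Rz)$ is a Blaschke product of degree $m-1$, so its derivative has $H^1$ norm $m-1$. Its coefficients therefore have absolute sum at most $1+\pi(m-1)$. It follows that $\sum_j|\nu_j|R^j\le\pi m^2$.

Write $\nu=\nu^+-\nu^-$, separating the positive and negative coefficients. The series $U=F_q+\nu^+$ and $V=F_{q'}+\nu^-$ have nonnegative coefficients, and $V-U=G-\nu$ vanishes at the nodes. By (8),
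$$|G(0)|\le m\vartheta+2\big(F_q(R)+\pi m^2\big)\vartheta\le\big(2F_q(R)+8m^2\big)\vartheta.\qquad∎$$

## C Construction of nearby populations

**Lemma 5.** Let $R>1$ and $J\ge1$, and let $\eta>0$ satisfy $J\eta\le1/16$. Let $\Gamma$ be a finite measure, of total mass $|\Gamma|$, on positive probability vectors $w$ on $[n]$ with $\max_jw_j\le\eta$. Suppose that
$$\Pi_Q(\ell)\ge R^{-|\ell|}\int w^\ell\,d\Gamma(w)\qquad\text{whenever }|\ell|\le J.\tag{9}$$
Let $G(z)=\sum_{j\le J}\mu_jz^j$ have real coefficients with $|\mu_j|\le R^{-j}$, and put $\vartheta=(1-3\sqrt{J\eta})^J$.

(a) If $G$ has a zero of order at least $k+1$ at $1$, then $W_k(Q)\ge\vartheta\,|\Gamma|\,|G(0)|/(4R)$.

(b) If $|G(x)|\le N^{-1/2}(1-x)$ on $[1-k\eta,1]$, then $L^*(Q)\ge\vartheta\,|\Gamma|\,|G(0)|/(16R)$.

*Proof.* We may assume $G\ne0$. In each case we construct probability laws $\pi_{w,j}$ on lists of length at most $j$. The list will be empty exactly when $j=0$, and the laws will satisfy
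$$\sum_{j\le J}R^{-j}\pi_{w,j}(\ell)\le\vartheta^{-1}R^{-|\ell|}w^\ell.\tag{10}$$
Given such laws, define
$$\Pi'=\Pi_Q+\frac\vartheta{4R}\int\sum_j\mu_j\pi_{w,j}\,d\Gamma(w).$$
Since $G(1)=0$, this has total mass one. By (9) and (10), $\Pi'\ge\frac34\Pi_Q>0$. Lemma 1 gives a population $Q'$ with list law $\Pi'$, and
$$\psi(Q')-\psi(Q)=\vartheta\,|\Gamma|\,G(0)/(4R).$$

(a) Let $m=\lceil\sqrt{J/\eta}\rceil$. Then $J/m\le\sqrt{J\eta}$ and $m\eta\le2\sqrt{J\eta}$. Place competitor $i$ in group $\lceil m(w_1+\dots+w_i)\rceil$. Each of the $m$ groups has total weight at least $(1-m\eta)/m$.

To generate $\pi_{w,j}$, draw an ordered sample of $j$ distinct groups uniformly. From each sampled group, draw one competitor with probability proportional to $w$. A list of length $j$ has probability at most $w^\ell/((1-J/m)(1-m\eta))^j$, which proves (10).

A feasible menu lies within some $k$ groups, and $k<J\le m$. Conditional on which of these groups are sampled, the law of the choice does not depend on $j$. The probability that exactly a given $s$ of them are sampled is $(j)_s(m-j)_{k-s}/(m)_k$. Each choice probability under $\pi_{w,j}$ is therefore a polynomial in $j$ of degree at most $k$. The sequence $\mu$ annihilates such polynomials, so $Q'$ and $Q$ agree on all feasible menus.

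(b) Let $\pi_{w,j}$ be the law of the distinct values among $j$ independent draws from $w$, in order of first appearance. For $|\ell|\le J$, summing over the repeated draws gives
$$\sum_{j\ge0}R^{-j}\pi_{w,j}(\ell)=R^{-|\ell|}w^\ell\prod_{i=1}^{|\ell|}\Big(1-\frac{w_{\ell_1}+\dots+w_{\ell_i}}R\Big)^{-1}\le R^{-|\ell|}w^\ell(1-J\eta)^{-J}.$$
This proves (10).

Let $a$ be feasible and nonempty, and put $w(a)=\sum_{y\in a}w_y\le k\eta$. Under $\pi_{w,j}$, the default is chosen with probability $(1-w(a))^j$. Otherwise the choice is distributed proportionally to $w$ on $a$. Hence the perturbation changes the probabilities of $0$ and of $y\in a$ by
$$\frac\vartheta{4R}\int G(1-w(a))\,d\Gamma\qquad\text{and}\qquad-\frac\vartheta{4R}\int\frac{w_y}{w(a)}\,G(1-w(a))\,d\Gamma.$$
By (9), $P_Q(0\mid a)\ge|\Gamma|$ and $P_Q(y\mid a)\ge R^{-1}\int w_y\,d\Gamma$. Every choice probability thus changes by a relative amount of at most $N^{-1/2}/4$. The $\chi^2$ divergence is at most $1/(16N)$, and Lemma 2 applies. ∎

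**Verifying (9).** Suppose that Assumption 1(ii) holds, and fix $R>1/(1-p)$. Let $\Gamma_R$ be the image under $\beta\mapsto w(\beta)$ of the measure
$$g\,\mathbf 1\{g\le1-1/R,\ \max_jw_j\le C_0/n\}\,dQ.$$
By (3), condition (9) holds for $\Gamma_R$ with $\eta=C_0/n$. Moreover, $\liminf|\Gamma_R|>0$.

**Lemma 6.** Fix $R>1$.

(a) For each integer $d\ge1$ there is a real polynomial $G_d$ of degree $O(d)$ with a zero of order at least $d$ at $1$ and $G_d(0)=R^{-d}/2$. It satisfies $|G_d(x)|\le((1-x)/(R-1))^d$ on $[0,1]$.

(b) Fix $\sigma\in(0,1)$. For each $N\ge3$ there is a real polynomial $G$ of degree $O(\log N)$ with $|G(x)|\le N^{-1/2}(1-x)$ on $[1-\sigma,1]$ and $G(0)\ge cN^{-\omega_R(\sigma)/2}$.

In both cases the $j$th coefficient has absolute value at most $R^{-j}$. The constant $c>0$ and the implied constants depend only on $R$ and, in (b), on $\sigma$.

*Proof.* (a) We have $(-b_1(z))^d=R^{-d}(1-z)^d(1-z/R^2)^{-d}$. Replace the last factor by its Taylor polynomial of degree $d'$. By Cauchy's estimate on $|z|=R^{3/2}$, the remainder on $|z|\le R$ is at most $(1-R^{-1/2})^{-d-1}R^{-(d'+1)/2}$. This is at most $2^{-d}$ for some $d'=O(d)$.

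Since $|R^{-d}(1-z)^d|\le2^d$ on the disc, the resulting polynomial is bounded by $2$ there. Let $G_d$ be half of it. Cauchy's estimate bounds its coefficients. The maximum principle gives $|G_d|\le|b_1|^d$, and $|b_1(x)|\le(1-x)/(R-1)$ on $[0,1]$.

(b) Let $\Phi$ map the doubly connected domain $\Omega$ of Lemma 3 conformally onto an annulus $\{1<|\zeta|<\Lambda\}$. Choose it so that the slit corresponds to the inner circle and $\Phi(0)>0$. By uniqueness, $\Phi(\bar z)=\overline{\Phi(z)}$. By Lemma 3, $\Phi(0)=\Lambda^{1-\omega_R(\sigma)}$. Define
$$m=\Big\lceil\frac{\log N}{2\log\Lambda}\Big\rceil,\qquad f=\frac{\Phi^m+\Phi^{-m}}{2\Lambda^m}.$$
The values of $\Phi$ on the two sides of the slit are conjugate and have modulus one. Thus $f$ is bounded and continuous across the slit, and it extends analytically to the disc. It has real coefficients and satisfies $|f|\le1$. On the slit, $|f|\le N^{-1/2}$. At the origin, $f(0)\ge N^{-\omega_R(\sigma)/2}/(2\Lambda)$.

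The coefficients of $f$ are bounded by $R^{-j}$, so a Taylor polynomial $f_0$ of degree $O(\log N)$ is within $N^{-1/2}$ of $f$ on $[0,1]$. Take $G(z)=(1-z)f_0(z)/(1+R)$. ∎

## D Proofs of the identification results

### D.1 Proof of Theorem 1

(a) Suppose that $Q'$ agrees with $Q$ on all feasible menus. By (1), $F_{q(Q')}-F_q$ has a zero of order at least $k+1$ at $1$. Then (8) gives $|\psi(Q')-\psi(Q)|\le2F_q(R)R^{-k}$, which proves the first bound.

If $p>1/(k+1)$, take $R=k/((k+1)(1-p))$. By (4), $F_q(R)\le k+1$, and $R^{-k}\le e(1-p)^k$. The second bound follows because $4e<11$. If $p\le1/(k+1)$, that bound exceeds one and is trivial.

(b) Part (a) and Assumption 1(i) give $\limsup W_k(Q)^{1/k}\le1-p$. For the reverse inequality, fix $R>1/(1-p)$ and apply Lemma 5(a) with $\Gamma_R$ and $G_{k+1}$. Here $J=O(k)$ and $J\eta\to0$, so
$$W_k(Q)\ge e^{-o(k)}R^{-k}.\tag{11}$$
Let $R$ decrease to $1/(1-p)$. ∎

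### D.2 Proof of Theorem 2

By decreasing $c$, we may assume that $n$ is large. Constants below depend only on $\gamma$ and $c_0$.

Fix $\gamma'\in(2\gamma,1)$. By Ingham (1934), there is an even continuous function $\varphi\ge0$ on the circle, supported in $[-\pi/2,\pi/2]$, whose Fourier coefficients satisfy $\hat\varphi(0)=1$ and $|\hat\varphi(i)|\le C\exp(-|i|^{\gamma'})$. Let $d=\lfloor\sqrt{n/128}\rfloor$ and
$$\chi(x)=\mathbb P\big(\mathrm{Bin}(4d,\cos^2(x/2))\ge d\big).$$
This is an even trigonometric polynomial of degree at most $4d$, with a zero of order $2d$ at $\pi$. By Hoeffding's inequality, $1-\chi\le e^{-d/2}$ on the support of $\varphi$.

Let $T$ be the product of $\chi$ and the Fourier partial sum of $\varphi$ of degree $4d$. Then $T$ has degree at most $8d$, and $\|T-\varphi\|_\infty\le C\exp(-d^{\gamma'})$. Hence $\hat T(0)\ge1/2$ and $|\hat T(i)|\le C\exp(-(|i|/8)^{\gamma'})$. Define
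$$\mu_j=\sum_{i\in\mathbb Z:\ i^2=j}(-1)^i\,\hat T(i).$$
This sequence is supported on $j\le64d^2\le n/2$. It satisfies $\mu_0\ge1/2$ and $|\mu_j|\le C\exp(-j^\gamma)$. Since $T^{(2l)}(\pi)=0$ for $l<d$, it annihilates polynomials of degree less than $d$.

For a small constant $c'>0$, the vector $q+c'\mu$ is therefore a strictly positive element of $\mathcal S$. Lemma 1 realizes it by an exchangeable population. By (1), that population agrees with $Q$ on all feasible menus when $k<d$. Thus $W_k(Q)\ge c'/2$.

Finally, consider Example 1 with $1\le j\le n/2$. On the event $j\le e^\xi\le2j$, each of the first $j$ draws of the ranking is a competitor with conditional probability at least $j/(j+2)$. The next draw is the default with probability at least $1/(1+2j)$. Hence
$$q_j\ge\frac{e^{-2}}{1+2j}\,\mathbb P(j\le e^\xi\le2j).$$
For Gaussian $\xi$, the right side is at least $c_1\exp(-C_1\log^2(1+j))$, with $c_1,C_1>0$ depending only on the law of $\xi$. Also $q_0$ is positive and does not depend on $n$. The hypothesis follows. ∎

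## E Proofs of the design and inference results

For $q,q'\in\mathcal S$, let $H_k^2(q,q')=\max_{t\in[k]}H^2(f_q(t),f_{q'}(t))$.

**Lemma 7.** If $H^2(f_q(t),f_{q'}(t))\le\varepsilon$ for all $t\in\mathcal T$, then $H_k^2(q,q')\le64r^2(\varepsilon+N^{-2})$.

*Proof.* It suffices to consider a block with more than $r$ elements. If it starts at $t_0$, then $\kappa t_0\ge1$.

**Step 1: Polynomial approximation on the block.** If $jt_0>2n\log N$, then $h(j,t)\le(1-j/n)^t\le N^{-2}$ throughout the block. Otherwise $j\le2n\kappa\log N=(n-k)/4$, and $h(j,t)=h(j,t_0)P_j(t-t_0)$, where
$$P_j(u)=\prod_{i=0}^{j-1}\Big(1-\frac u{n-t_0-i}\Big),\qquad\sum_{i=0}^{j-1}\frac{\kappa t_0}{n-t_0-i}\le\frac{2\kappa jt_0}{n-k}\le\frac12.$$
So $\frac12\le P_j\le1$ on $[0,\kappa t_0]$, and $|P_j(u)|\le e^2$ for complex $|u|\le4\kappa t_0$. On $[0,\kappa t_0]$, its Taylor polynomial of degree $r-1$ has error at most $\frac43e^24^{-r}\le N^{-2}$.

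In both cases, $h(j,\cdot)$ is within $N^{-2}$ of a polynomial of degree less than $r$ on the block. Hence $\Delta=f_{q'}-f_q$ is within $2N^{-2}$ of such a polynomial. The kept sizes maximize the Vandermonde product, so their Lagrange polynomials have absolute value at most one at every integer of the block. It follows that
$$|\Delta(t)|\le r\max_i|\Delta(t_i)|+4rN^{-2}.\tag{12}$$

**Step 2: Comparison of variances.** Let $v=\min\{f_q+f_{q'},\,2-f_q-f_{q'}\}$, and abbreviate $H^2(t)=H^2(f_q(t),f_{q'}(t))$. If $v(t)=0$, then $H^2(t)=0$. Otherwise, the inequalities $x+y\le(\sqrt x+\sqrt y)^2\le2(x+y)$ and $|\Delta|\le v$ give
$$\frac{\Delta^2}{2v}\le H^2\le\frac{2\Delta^2}v\le2v.\tag{13}$$
For $t,t'$ in the block, Step 1 gives $h(j,t')\le2h(j,t)+N^{-2}$. Also $1-h(j,t')\le2(1-h(j,t))$, because $t'\le2t$ and a uniform menu of size $t'$ can be covered by two uniform menus of size $t$. Hence $v(t')\le2v(t)+2N^{-2}$.

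If $v(t)\le N^{-2}$, then $H^2(t)\le2N^{-2}$. Otherwise $v(t_i)\le4v(t)$, so $\Delta(t_i)^2\le8v(t)\varepsilon$. Then (12) and (13) give $H^2(t)\le32r^2\varepsilon+64r^2N^{-2}$. ∎

### E.1 Proof of Theorem 3

Let $\lambda_q(\varepsilon)$ be the length of the interval $\{q'_0:q'\in\mathcal S,\ H_k^2(q,q')\le\varepsilon\}$. By convexity of $H^2$, we have $\lambda_q(A\varepsilon)\le A\lambda_q(\varepsilon)$ for $A\ge1$. Since $\lambda_q(2)=1$, this also gives $1/N\le2\lambda_q(1/N)$.

Under any $Q$, each $\hat f_t$ is a binomial proportion with mean $f_q(t)$. Because $H^2$ is at most the Kullback–Leibler divergence, the Chernoff bound gives
$$\mathbb P_Q\big(H^2(\hat f_t,f_q(t))>\varepsilon_N\big)\le2e^{-\lfloor N/M\rfloor\varepsilon_N}=\frac\alpha{MN}.$$
With probability at least $1-\alpha/N$, the true $q$ therefore satisfies all the constraints. This proves honesty.

On the same event, the triangle inequality shows that every $q'$ satisfying the constraints meets the hypothesis of Lemma 7 with $\varepsilon=4\varepsilon_N$. Thus, for every $Q$,
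$$\mathbb E_Q|\hat I|\le\lambda_q(A_N/N)+1/N,\qquad A_N=C'_\alpha\frac{\log^6N}{1-\tau},\tag{14}$$
where $C'_\alpha\ge1$ depends only on $\alpha$. In particular, $\mathbb E_Q|\hat I|\le(A_N+2)\lambda_q(1/N)$.

Now let $Q$ be exchangeable, and let $H_k^2(q,q')\le1/(16N)$. For $u\in(0,1)$, the vector $(1-u)q+uq'$ is strictly positive. Lemma 1 realizes it by an exchangeable population. Both populations split the competitors' share equally, so their squared Hellinger distance on each feasible menu is at most $1/(16N)$. Lemma 2, with $u\to1$, gives $L^*(Q)\ge|q'_0-q_0|/4$. Hence
$$L^*(Q)\ge\tfrac18\lambda_q\big(1/(16N)\big)\ge\tfrac1{128}\lambda_q(1/N).\qquad∎$$

In the two remaining proofs, $A_N=N^{o(1)}$. For the upper bounds, (14) shows that it is enough to bound $|G(0)|$ uniformly, where $G=F_{q'}-F_q$ and $\Delta=f_{q'}-f_q$ satisfies
$$|\Delta(t)|\le\sqrt{A_N/N}=N^{-1/2+o(1)}\qquad(0\le t\le k).\tag{15}$$

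### E.2 Proof of Theorem 4

Inequalities below hold sufficiently far along the sequence. By definition of $D$, we have $N^{-1/2}\le\tau^D$, with equality when $D<k$.

**Upper bound.** There is nothing to prove if $p=0$. Otherwise fix $R\in(1,1/(1-p))$ and $\epsilon\in(0,1/4)$. By Assumption 1(i) and (4), $F_q(R)$ is bounded. By (15), $|\Delta(t)|\le\delta$ for $t\le k$, where $\delta=\tau^{(1-\epsilon)D}$. We show that
$$|G(0)|\le R^{-(1-3\epsilon)D}.\tag{16}$$

*Case $k>D/\epsilon^2$.* Let $\sigma=\tau^{1+\epsilon}$. For $x\in[1-\sigma,1]$,
$$\mathbb P\big(\mathrm{Bin}(n,1-x)>k\big)\le\binom nk\sigma^k\le(e\tau^\epsilon)^k\le\tau^D.$$
By (1), $|G|\le2\delta$ on $[1-\sigma,1]$. Apply Proposition 1, in which now $\bar m=O(D)$. By (5),
$$|G(0)|\le O(D^2)\,R^{-(1+o(1))D(1-\epsilon)/(1+\epsilon)},$$
which gives (16).

*Case $k\le D/\epsilon^2$.* Let $d=\lfloor(1-2\epsilon)D\rfloor\le k$. Let $\nu(z)=\sum_j\nu_jz^j$ be the Taylor polynomial of $G$ at $1$ of degree $d$. By (1) and the bound $|\nabla^l\Delta(0)|\le2^l\delta$,
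$$\sum_j|\nu_j|R^j\le\delta\sum_{l\le d}\binom nl(2+2R)^l\le\delta\Big(\frac{2e(1+R)n}d\Big)^d\le C^D\tau^{\epsilon D}\le R^{-D}.$$
Here $C$ depends only on $R$ and $\epsilon$, because $k/d$ is bounded. The series $F_q+\nu^+$ and $F_{q'}+\nu^-$ have nonnegative coefficients, and their difference has a zero of order at least $d+1$ at $1$. By (8),
$$|G(0)|\le R^{-D}+2(F_q(R)+1)R^{-d},$$
which again gives (16).

The term $1/N\le\tau^{2D}$ in (14) is negligible. Letting $\epsilon\to0$ and $R\to1/(1-p)$ yields $\limsup(\mathbb E_Q|\hat I|)^{1/D}\le1-p$.

**Lower bound.** Fix $R>1/(1-p)$ and $\epsilon\in(0,1)$. When $D=k$, Lemma 2 and (11) give $L^*(Q)\ge e^{-o(D)}R^{-D}$.

When $D<k$, let $d=\lceil(1+\epsilon)D\rceil$. On $[1-C_0\tau,1]$,
$$|G_d(x)|\le(1-x)(R-1)^{-d}(C_0\tau)^{d-1}\le(1-x)\tau^D=(1-x)N^{-1/2}.$$
Apply Lemma 5(b) with $\Gamma_R$. Here $J=O(D)$ and $J\eta\to0$, so $L^*(Q)\ge e^{-o(D)}R^{-(1+\epsilon)D}$.

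Thus $\liminf L^*(Q)^{1/D}\ge1-p$. Since $L^*(Q)\le\mathbb E_Q|\hat I|$, both limits follow. ∎

### E.3 Proof of Theorem 5

(a) Fix $\sigma\in(0,\tau_0)$. For $x\in[1-\sigma,1]$, Hoeffding's inequality gives $\mathbb P(\mathrm{Bin}(n,1-x)>k)\le e^{-2n(\tau-\sigma)^2}$ once $\tau>\sigma$. This is eventually at most $N^{-1/2}$. By (1) and (15), $|G|\le N^{-1/2+o(1)}$ on $[1-\sigma,1]$.

If $p>0$, fix $R\in(1,1/(1-p))$. Proposition 1 and (4) give $|G(0)|\le N^{-\omega_R(\sigma)/2+o(1)}$. If $p=0$, the same bound holds with $R=1$ by (6), since $|G|\le2$ on the unit disc. Let $\sigma\to\tau_0$ and $R\to1/(1-p)$.

(b) Fix $\sigma\in(\tau_0,1)$ and $R>1/(1-p)$. Take the polynomial of Lemma 6(b), whose degree is $J=O(\log N)=o(n)$. Summing (9) for $\Gamma_R$ over the lists of length $i\le J$ gives
$$q_i\ge c_NR^{-i},\qquad c_N=|\Gamma_R|(1-JC_0/n)^J=N^{-o(1)}.$$
By exchangeability, each list of length $i$ has probability $q_i/(n)_i\ge c_NR^{-i}n^{-i}$. So (9) also holds for the measure with mass $c_N$ at the uniform weight vector. For that measure $\eta=1/n$, and $k\eta=\tau\le\sigma$ eventually.

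Lemma 5(b) now gives $L^*(Q)\ge N^{-\omega_R(\sigma)/2-o(1)}$. Let $\sigma\to\tau_0$ and $R\to1/(1-p)$, and combine with (a) and $L^*(Q)\le\mathbb E_Q|\hat I|$.

(c) Assumption 1(i) holds with $p=0$ for every sequence of populations, so the bound in (a) with $p=0$ is uniform in $Q$. Part (b), applied to Example 1 with Gaussian $\xi$, gives the matching lower bound. Finally, (2) gives $\omega(\tau_0,0)=\frac2\pi\arcsin\frac{\tau_0}{2-\tau_0}$. ∎
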